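# The Limits of Tree-Width for Complete Extensions in Probabilistic Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the constellation approach, it is #P-hard to compute the probability that a set of arguments is a complete extension. Popescu and Wallner solve this task by dynamic programming on tree-decompositions. We ask on which attack graphs their approach can be improved.

For dynamic programs that combine tables bilinearly, we determine the optimal table size on every attack graph, up to a fixed polynomial and without complexity assumptions. It lies between $2^{\Omega(w)}$ and $n^{O(w)}$, where $w$ is a new parameter, the dominance width. We give an $n^{O(w)}$-time algorithm and show that $w$ can be constant when the tree-width is $\Omega(\sqrt n)$.

For arbitrary algorithms, we prove #P-hardness under non-uniform reductions on every family of attack graphs with polynomially spaced sizes, no unattacked arguments and tree-width $n^{\Omega(1)}$, provided that each argument controls only $n^{o(1)}$ attacks. Without this proviso, we exhibit a family that is solvable in polynomial time although every bilinear dynamic program needs tables of size $2^{\Omega(\sqrt n)}$.

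## 1 Introduction

Computational argumentation studies how to draw conclusions from conflicting information. Its basic model is the argumentation framework (AF), a directed graph of arguments and attacks (Dung 1995). The constellation approach adds uncertainty by letting each argument and attack be present with some probability (Li, Oren, and Norman 2011).

A main reasoning task is to compute the probability that a given set is a complete extension. This task is $\mathrm{FP}^{\#\mathrm P}$-complete (Fazzinga, Flesca, and Furfaro 2019). Popescu and Wallner (2024, Theorem 6) showed that it is fixed-parameter tractable in the tree-width of the attack graph, and their experiments scale with this parameter.

Is tree-width the real obstacle? A lower bound for specially constructed graphs cannot answer this. We therefore fix an arbitrary attack graph and let only the probabilities vary. The answer turns on a directed notion that tree-width ignores: an argument $a$ *dominates* $b$ if every infinite sequence of attackers leading back from $b$ passes through $a$. In that case $b$ can be undecided only if $a$ is.

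We obtain the following results. They concern attack graphs without unattacked arguments, to which the general case reduces.

- Tree-width $n^\varepsilon$ implies #P-hardness, under non-uniform reductions, on every family with polynomially spaced sizes in which no argument dominates the sources of more than $n^{\delta}$ attacks. Here $\delta>0$ depends only on $\varepsilon$ (Theorem 4).
- The task is solvable in time $n^{O(w)}$ for dominance width $w$, with no decomposition supplied. This covers all classes of bounded tree-width and some of tree-width $\Omega(\sqrt n)$ (Theorem 9).
- On an optimal decomposition, our tables are within a fixed polynomial of the smallest tables of any bilinear dynamic program. If every argument has two attackers, all such programs need tables exponential in the tree-width (Theorem 10).
- On some attack graphs, a polynomial-time algorithm exists although all such programs need tables of size $2^{\Omega(\sqrt n)}$ (Theorem 11).

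## 2 Background

**Definition 1.** An *AF*, or *attack graph*, is a pair $D=(A,R)$ with $A$ finite and $R\subseteq A\times A$. A set $S\subseteq A$ *defends* $b$ if it attacks every attacker of $b$. It is *complete* if it is conflict-free, meaning that no attack joins two of its members, and it contains exactly the arguments it defends.

We write $n=|A|$ and call arguments and attacks *items*.

**Definition 2.** A *probabilistic AF (PAF)* on $D$ assigns a rational probability $P(i)$ to each item $i$. A random subframework keeps each argument independently with its probability, and then does the same for each attack between kept arguments. We denote by $P^{ext}_{com}(S)$ the probability that $S$ is complete in this subframework.

Put $q_{ab}=1-P((a,b))$ for $(a,b)\in R$, and $q_{ab}=1$ otherwise. Our lower bounds use only $S=\emptyset$ and probabilities strictly between 0 and 1.

**Tree-Decompositions and Grids.** A tree-decomposition assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any one vertex must form a non-empty subtree. The tree-width $\mathrm{tw}$ is the least possible maximum bag size, minus one. For AFs we ignore directions. Contracting disjoint connected sets of size at most $s$ divides $\mathrm{tw}+1$ by at most $s$. An *induced minor* is obtained by deleting vertices and contracting edges.

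We use the following published results.

- **(F1)** For all large $k$, every graph of tree-width at least $k^{10}$ has a $k\times k$ grid minor, and a subgraph of maximum degree 3 and tree-width at least $k$. This follows from the grid theorem of Chuzhoy and Tan (2021).
- **(F2)** For some constant $c$, every graph of maximum degree at most $d$ and tree-width at least $c(k^{10}+2^{d^5})$ has the $k\times k$ grid as an induced minor (Korhonen 2023).
- **(F3)** For each permutation $\pi$ there is a constant $c_\pi$ such that an $N\times N$ zero-one matrix avoiding the pattern $\pi$ has at most $c_\pi N$ ones (Marcus and Tardos 2004).
- **(F4)** Counting all matchings of a cubic planar graph is #P-hard (Xia, Zhang, and Zhao 2007).
- **(F5)** A planar graph of maximum degree 4 on $h$ vertices can be drawn in polynomial time in an $O(h)\times O(h)$ grid, with edges as internally disjoint grid paths (Valiant 1981).

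## 3 Preprocessing and Dominance

Call $U\subseteq A$ *sustained* if each member of $U$ has an attacker in $U$. Sustained sets are closed under union. The largest one, the *core* $C$, is found by repeatedly deleting unattacked arguments.

We begin with a formula in the spirit of the subgraph characterizations of Liao, Xu, and Huang (2018).

**Proposition 1.** *Given a PAF and a set $S$, one can compute in polynomial time numbers $\kappa,u_b,o_b$ with*

$$P^{ext}_{com}(S)=\kappa\sum_{U\subseteq C}\ \prod_{b\in C\setminus U}o_b\ \prod_{b\in U}u_b\Big(1-\prod_{a\in U}q_{ab}\Big).\tag{1}$$

*For $S=\emptyset$, we have $u_b=P(b)$, $o_b=1-P(b)$ and $\kappa=\prod_{b\notin C}o_b$.*

*Proof.* Suppose that $S$ is present and conflict-free in a subframework. Let $U$ consist of the present arguments outside $S$ that $S$ does not attack. Then $S$ defends all its members iff $U$ does not attack $S$. It defends no argument that it attacks, and it defends $b\in U$ iff $b$ has no attacker in $U$.

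For $b\notin S$, put $u_b=P(b)\prod_{s\in S}q_{sb}q_{bs}$ and $o_b=1-P(b)\prod_{s\in S}q_{sb}$. For $b\in S$, put $u_b=0$ and $o_b=1$. Let $\kappa$ be the probability that $S$ is present and conflict-free, times $\prod_{b\notin C}o_b$. Summing over $U$ and using independence gives (1), since only sustained sets contribute. ∎

Our algorithms evaluate (1) for arbitrary weights. We may thus replace $D$ by its core, and **from now on we assume that every argument has an attacker**.

**Definition 3.** An argument $a$ *dominates* $b$ if every sustained set containing $b$ contains $a$. The *influence* of $D$ is the maximum, over all $a$, of the number of attacks whose source is dominated by $a$.

Dominance is reflexive and transitive. It can be tested by computing the core of $D-a$. If every argument has at least two attackers, then $A\setminus\{a\}$ is sustained for all $a$. Each argument then dominates only itself, and the influence is the maximum out-degree.

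A *backward walk* from $b$ is an infinite sequence $b=b_0,b_1,\dots$ in which $b_{i+1}$ attacks $b_i$. Its arguments form a sustained set, and every sustained set containing $b$ contains such a walk. Hence $a$ dominates $b$ iff all backward walks from $b$ visit $a$.

For $Z\subseteq A$, let $\alpha(Z)$ be the largest size of an antichain in $Z$ under dominance. Let $\mathrm{Dom}(b)$ be the set of dominators of $b$.

**Proposition 2.**

1. *Each set $\mathrm{Dom}(b)$ is a chain.*
2. *If $a$ dominates $b$, some directed path from $a$ to $b$ consists of arguments dominated by $a$.*
3. *Each $Z\subseteq A$ is covered by $\alpha(Z)$ sets $\mathrm{Dom}(b)$, and $\alpha(Z)$ is computable in polynomial time.*

*Proof.* Fix a backward walk from $b$, and let a dominator $a$ of $b$ first occur as $b_j$. Then $a$ dominates every $b_i$ with $i\le j$, since otherwise we could continue from $b_i$ while avoiding $a$. This proves (1) and (2).

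For (3), consider the members of $Z$ that strictly dominate no member of $Z$. Pick one from each class of mutual dominance. The chosen arguments form an antichain, and their dominator chains cover $Z$. So this antichain is a largest one. ∎

The *traces* on $Z$ are the members of $\mathrm{tr}(Z)=\{U\cap Z: U\text{ sustained}\}$. Although dominance records only pairwise implications, it controls the number of traces.

**Proposition 3.** *For every $Z\subseteq A$, we have $2^{\alpha(Z)/3}\le|\mathrm{tr}(Z)|\le(n+1)^{\alpha(Z)}$.*

*Proof.* The traces on a chain are nested, so the upper bound follows from Proposition 2.

For the lower bound we may assume that $Z$ is an antichain. Let $z\in Z$. If some backward walk from $z$ avoids $Z\setminus\{z\}$, fix such a walk. Otherwise, every backward walk from $z$ has a first argument in $Z\setminus\{z\}$. This argument is not always the same, because it would then dominate $z$. Fix two initial segments that end at different such arguments, and join these two ends by an auxiliary edge.

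The auxiliary graph on $Z$ has at most $|Z|$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge|Z|/3$. Let $J\subseteq I$. For each $z\in Z\setminus J$, take its fixed walk, or a fixed segment whose end lies outside $J$. The union of these is sustained and meets $Z$ exactly in $Z\setminus J$. This gives $2^{|I|}$ traces. ∎

The *incidence graph* $G$ of $D$ has the vertices $A\cup\hat A$, where $\hat A=\{\hat b:b\in A\}$. Its edges are $\{b,\hat b\}$ for $b\in A$ and $\{a,\hat b\}$ for $(a,b)\in R$. For a vertex set $B$ of $G$, put

$$\alpha(B)=|B\cap\hat A|+\alpha(B\cap A),\qquad \mathrm{rows}(B)=2^{|B\cap\hat A|}\,|\mathrm{tr}(B\cap A)|.$$

Both functions are monotone. Under unions, the first is subadditive and the second is submultiplicative.

**Definition 4.** The *dominance width* $\mathrm{dw}(D)$ is the minimum, over tree-decompositions of $G$, of the largest value of $\alpha$ on a bag. The *row number* $r(D)$ is defined in the same way from $\mathrm{rows}$.

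Proposition 3 gives

$$2^{\mathrm{dw}(D)/3}\le r(D)\le(n+1)^{\mathrm{dw}(D)}.\tag{2}$$

Adding $\hat b$ to every bag containing $b$ in a decomposition of $D$ shows that $\mathrm{dw}(D)\le2\,\mathrm{tw}(D)+2$. The undirected graph of $D$ is a minor of $G$. So if every argument has two attackers, then $\mathrm{dw}(D)=\mathrm{tw}(G)+1\ge\mathrm{tw}(D)+1$. In general the parameters are far apart.

**Example 1.** Let $m=k^2$. Take a directed path $c_1\to\dots\to c_m$ with a self-attack on $c_1$, and a path $d_1\leftrightarrow\dots\leftrightarrow d_m$ of mutual attacks. Divide each path into $k$ segments of length $k$. Let the $j$-th argument of the $i$-th $c$-segment attack the $i$-th argument of the $j$-th $d$-segment.

The undirected graph has maximum degree 3 and a $K_{k,k}$ minor, so its tree-width is at least $k=\sqrt{n/2}$. However, $L=\{c_1,\dots,c_m\}$ is a chain. The path of bags $L\cup\{d_j,\hat d_j,d_{j+1},\hat d_{j+1}\}$, with extra leaves $L\cup\{\hat c_i\}$, shows that the dominance width is at most 5.

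## 4 Complexity Results for Restricted Attack Graphs

Example 1 has large influence. We show that when the influence is small, polynomial tree-width always causes hardness.

**Theorem 4.** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $D_1,D_2,\dots$ be attack graphs without unattacked arguments. Suppose that, for all large $i$, the graph $D_i$ has $n_i$ arguments with $i\le n_i\le i^{O(1)}$, tree-width at least $n_i^\varepsilon$, and influence at most $n_i^\delta$. Then computing $P^{ext}_{com}(\emptyset)$ for PAFs on these graphs is #P-hard under polynomial-time Turing reductions with polynomial advice.*

A polynomial-time algorithm for any such family would give $\#\mathrm P\subseteq\mathrm{FP}/\mathrm{poly}$ and collapse the polynomial hierarchy.

The proof passes through the independence polynomial $I(\Gamma;\lambda)=\sum_J\prod_{v\in J}\lambda_v$, where $J$ ranges over the independent sets of a graph $\Gamma$. We extract such a polynomial from (1), find an induced grid minor in $\Gamma$, and use the grid to count matchings.

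**Proposition 5.** *Let $D$ have tree-width $k$ and influence $s$, with $k/s$ sufficiently large. There is a graph $\Gamma$ with at most $n$ vertices, maximum degree at most $5(s+1)$ and tree-width $\Omega((k/s)^{1/10})$ that has the following property. Given polynomial advice and an oracle for $P^{ext}_{com}(\emptyset)$ on $D$, one can compute $I(\Gamma;\lambda)$ for all rational $\lambda$ in polynomial time.*

*Proof.* **The graph.** We maintain a partition of $A$ into *blocks*. Each block has a root that dominates all its members, and a spanning tree of attacks directed away from that root. Attacks enter a block only at its root.

Start with singletons. Whenever all attackers of a root lie in a single other block $K$, merge the root's block into $K$ and keep the root of $K$. This preserves the stated properties.

When no merge applies, say that block $K'$ attacks block $K$ if a member of $K'$ attacks the root of $K$. Every block now attacks itself or is attacked by two other blocks. A block has at most $s+1$ members and attacks at most $s$ blocks. In particular, the graph of blocks has tree-width $\Omega(k/s)$.

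By (F1), this graph has a subgraph of maximum degree 3 and tree-width $\Omega((k/s)^{1/10})$. *Retain* one attack for each edge of that subgraph. For each block, also retain its self-attack or, if it has none, two attacks onto it.

Let $F(K)$ consist of $K$ and its retained attackers, so that $|F(K)|\le6$. Define $\Gamma$ on the blocks by making every $F(K)$ a clique. Each block belongs to at most $s+1$ of these cliques, so $\Gamma$ has the stated degree and tree-width.

**Using the oracle.** Consider the polynomial

$$\Phi(o,q)=\sum_{U\subseteq A}\prod_{b\notin U}o_b\prod_{b\in U}\Big(1-\prod_{a\in U}q_{ab}\Big).$$

For $o_b=(1-P(b))/P(b)$ it equals $P^{ext}_{com}(\emptyset)/\prod_bP(b)$. The oracle therefore evaluates $\Phi$ near $(\frac12,\dots,\frac12)$. Its degree is at most $|A|+|R|$, so interpolation along a line through this point evaluates it at any rational point.

**Weights of attacks.** Let $\gamma$ be an indeterminate. Represent each retained attack by one attack of $D$. Put $q=0$ on tree attacks, and $q=1$ on attacks that are neither tree attacks nor representatives. If a root receives $d$ representatives, put $q=2$ on $d-1$ of them and $q=(1-\gamma)2^{1-d}$ on the last. Their product is $1-\gamma$.

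Suppose that $U$ is a union of blocks, and let $J$ be the set of missing blocks. For $K\notin J$, let $h_K$ be the factor $1-\prod_{a\in U}q_{ab}$ of the root $b$ of $K$. For $K\in J$, let $h_K=1$. Put $j_K=|F(K)\cap J|$. Then $\gamma^{j_K-1}h_K$ is a polynomial in $\gamma$, with the following value at $\gamma=0$.

- If $j_K=0$, then $h_K=\gamma$ and the value is 1.
- If $F(K)\cap J=\{K'\}$, the value is a non-zero constant $c(K,K')$. It is 1 for $K'=K$. Otherwise $d\ge2$, and it is $\frac12$ or $1-2^{d-1}$.
- If $j_K\ge2$, the value is 0.

**Weights of arguments.** Let $m$ be the number of blocks, and put

$$\omega_{K'}=\lambda_{K'}\prod_{K:\,K'\in F(K)}\frac{\gamma}{c(K,K')}.$$

Set $o_b=\gamma^{m+1}$ for non-roots, and $o_b=\omega_K\gamma^{-(m+1)(|K|-1)}$ for the root of $K$.

In a non-zero term of $\Phi$, each non-root in $U$ has its tree parent in $U$ and contributes the factor 1. So a block $K$ whose root is missing is missing entirely, and contributes $\omega_K$. Hence every term is a polynomial in $\gamma$, and terms with a partly missing block are divisible by $\gamma^{m+1}$. Each remaining term equals

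$$\gamma^m\ \prod_{K'\in J}\frac{\lambda_{K'}}{\prod_{K:\,K'\in F(K)}c(K,K')}\ \prod_K\gamma^{j_K-1}h_K .$$

Its coefficient of $\gamma^m$ is $\prod_{K'\in J}\lambda_{K'}$ if $J$ is independent in $\Gamma$, and 0 otherwise. The coefficient of $\gamma^m$ in $\Phi$ is thus $I(\Gamma;\lambda)$. The degree in $\gamma$ is polynomial in $n$, so we obtain this coefficient by interpolation at non-zero points. ∎

Zero weights let us delete vertices of $\Gamma$, but not edges. This is why we need an induced minor.

**Proposition 6.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, every graph $\Gamma$ with at most $n$ vertices, tree-width at least $n^\varepsilon$ and maximum degree $\Delta\le n^\delta$ has a grid of side at least $n^\delta$ as an induced minor.*

*Proof.* Put $m=\lfloor n^{\varepsilon/10}\rfloor$ and $t=\lfloor m^{1/8}\rfloor$. Take $\delta$ small enough that $\Delta+1\le m^{1/4}$.

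**Paths with few edges between them.** By (F1), $\Gamma$ has an $m\times m$ grid minor. Choose a vertex $v_i$ in the branch set of $(i,i)$. For each ordered pair $(i,j)$, join $v_i$ to $v_j$ by a path $Q_{ij}$ within row $i$ and column $j$. Each vertex lies on at most $2m$ of these $m^2$ paths. Among all path families in $\Gamma$ with these endpoints and this bound, choose one of least total length. Its paths are induced.

For two members $Q,Q'$, consider the adjacency matrix with rows ordered along $Q$ and columns ordered along $Q'$. We claim that it avoids the pattern $25143$. Otherwise there are vertices $x_1,\dots,x_5$ in order on $Q$, and $y_1,\dots,y_5$ in order on $Q'$, with edges $x_1y_2$, $x_3y_1$, $x_4y_4$ and $x_5y_3$. Form two walks:

- follow $Q$ to $x_1$, then $Q'$ from $y_2$ to $y_3$, then $Q$ from $x_5$;
- follow $Q'$ to $y_1$, then $Q$ from $x_3$ to $x_4$, then $Q'$ from $y_4$.

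These walks have the original endpoints. Together they use each position of $Q$ and $Q'$ at most once, and they omit the position of $x_2$ on $Q$. Shortening them to paths contradicts minimality.

By (F3), there is an absolute constant $c_0\ge1$ such that any $Y\subseteq V(Q)$ and $Y'\subseteq V(Q')$ are joined by at most $c_0(|Y|+|Y'|)$ edges. This also holds for $Q=Q'$, since $Q$ is induced.

**Sampling.** Give each vertex $g$ of the $t\times t$ grid an independent uniform index $i(g)\in\{1,\dots,m\}$. Orient the grid edges arbitrarily, and assign the path $Q_{i(g)i(g')}$ to the edge $gg'$.

Such a path meets a fixed closed neighbourhood of $\Gamma$ with probability at most $2(\Delta+1)/m\le2m^{-3/4}$. The grid edges split into four matchings, each of size at most $m^{1/4}/2$. Within a matching the paths are independent. So the probability that at least $p$ of them meet the neighbourhood is at most $m^{-p/2}$.

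For $p=\lceil40/\varepsilon\rceil$ and large $n$, we have $4nm^{-p/2}<1$. We may therefore fix an outcome in which every closed neighbourhood meets the paths of at most $\ell=4p$ grid edges. Let $\Gamma_0$ be the subgraph induced by the assigned paths.

For each grid vertex, the paths of its edges form a connected set, and the sets of adjacent grid vertices intersect. Each vertex of $\Gamma_0$ lies in at most $2\ell$ of these sets. Replacing it by the corresponding grid vertices turns any tree-decomposition of $\Gamma_0$ into one of the grid. Hence $\mathrm{tw}(\Gamma_0)+1\ge t/(2\ell)$.

Now let $Y\subseteq V(\Gamma_0)$. For grid edges $e,e'$, let $Y_{ee'}$ contain those vertices of $Y$ on the path of $e$ that have a neighbour on the path of $e'$. Every edge within $Y$ joins some $Y_{ee'}$ to $Y_{e'e}$, and each vertex lies in at most $\ell^2$ of these sets. So $Y$ spans at most $2c_0\ell^2|Y|$ edges. Thus $\Gamma_0$ has degeneracy at most $4c_0\ell^2$, and its edges split into at most that many forests. Each forest splits into two star forests, giving $f\le8c_0\ell^2$ star forests.

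**Reducing the degree.** Process the star forests in turn, always restricted to the current induced subgraph. Contract the stars of the forest, counting uncovered vertices as trivial stars. This divides $\mathrm{tw}+1$ by at most $\Delta+1$. Use (F1) to select a subgraph of maximum degree 3, and choose an original edge for each of its edges. From each star keep only the centre and the at most three ends of chosen edges.

The graph induced by the kept vertices contains the selected subgraph as a minor. In it, the processed forest has degree at most 3. If the tree-width was at least $n^\beta$ before the round and $\delta\le\beta/2$, it is at least $n^{\beta/21}$ afterwards.

The number of rounds is bounded in terms of $\varepsilon$ alone. For sufficiently small $\delta$, we end with an induced subgraph of degree at most $3f$ and tree-width at least $n^{\beta'}$, where $\beta'>0$ depends only on $\varepsilon$. Apply (F2), taking $\delta<\beta'/10$. ∎

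**Proposition 7.** *Let $H$ be a cubic planar graph on $h$ vertices. Given an induced minor model in $\Gamma$ of a grid of side $ch$, for a sufficiently large constant $c$, one can count the matchings of $H$ in polynomial time using values of $I(\Gamma;\lambda)$ at rational points.*

*Proof.* **An induced copy.** Scale a drawing from (F5) by 7. This gives an induced subgraph of the grid in which every edge of $H$ is subdivided at least six times. In $\Gamma$ we obtain disjoint connected sets $X_v$ and $X_e$ for the vertices and edges of $H$. Two of these sets are adjacent exactly for incident pairs $v,e$.

For $e=uv$, take a shortest path in $X_e$ from a neighbour of $X_u$ to a neighbour of $X_v$. It is induced and has at least six vertices. Only its respective ends have neighbours in $X_u$ and $X_v$.

For each $v$, consider the connected graph induced by $X_v$ and the first two vertices of its three paths. The second vertices $s_1,s_2,s_3$ have degree one in this graph. Take a shortest $s_1$–$s_2$ path $Q$, and a shortest path from $s_3$ to a vertex $x$ with a neighbour on $Q$. There are three cases.

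- If $x$ has one neighbour on $Q$, the two paths induce a subdivided claw $K_{1,3}$.
- If $x$ has exactly two neighbours on $Q$ and they are adjacent, the paths induce a triangle with three pendant paths.
- Otherwise, delete the part of $Q$ strictly between the first and last neighbours of $x$. This leaves a subdivided claw centred at $x$.

Together with the rest of the edge paths, these pieces form an induced subgraph of $\Gamma$. In it, each vertex of $H$ has three *ports*, which form a triangle or are the leaves of a claw. Each edge of $H$ is a path between two ports with at least two inner vertices. Give weight 0 to all vertices outside this subgraph.

**Weights.** Let an edge $e$ have the path $x,z_1,\dots,z_\ell,x'$. For $i,j\in\{0,1\}$, let $M_e(i,j)$ be the total weight of the independent sets of inner vertices compatible with states $i$ of $x$ and $j$ of $x'$, where 1 means chosen. Then

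$$M_e=E\,\mathrm{diag}(1,\lambda_{z_1})\,E\cdots\mathrm{diag}(1,\lambda_{z_\ell})\,E,\qquad E=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

Give weight 1 to $z_2,\dots,z_{\ell-1}$. Now $M_e(0,1)=a+b\lambda_{z_1}$ and $M_e(1,0)=a+b\lambda_{z_\ell}$ for positive integers $a,b$. Set both remaining inner weights to $-a/b$. Then $M_e$ is diagonal. It is also invertible, being a product of invertible matrices.

Give $x$ the weight $M_e(0,0)/M_e(1,1)$ and $x'$ the weight 1. The path now contributes $M_e(0,0)\ne0$ if both or neither of its ports are chosen, and 0 otherwise.

A triangle permits at most one chosen port. At each claw, give the centre the weight $\gamma-1$ and multiply the port weights by $\gamma$. The claw contributes $\gamma$ if at most one port is chosen, and a higher power of $\gamma$ otherwise.

If there are $g$ claws, the coefficient of $\gamma^g$ is therefore $\prod_eM_e(0,0)$ times the number of matchings of $H$. We recover it by interpolation. All numbers used have polynomial bit length. ∎

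*Proof of Theorem 4.* Let $\delta'$ be the constant of Proposition 6 for $\varepsilon/21$, and put $\delta=\min(\varepsilon,\delta')/2$. For large $i$, Proposition 5 turns $D_i$ into a graph of tree-width at least $n_i^{\varepsilon/21}$ and degree at most $n_i^{\delta'}$. This graph has an induced grid minor of side at least $n_i^{\delta'}$.

For inputs $H$ with $h$ vertices, choose $i=h^{O(1)}$ so that this side is at least $ch$. The advice consists of $D_i$, the choices made in Proposition 5, and the grid model. Propositions 5 and 7 then solve the problem in (F4). ∎

## 5 Dominance-based Algorithm

We next turn dominance into an algorithm. To compare it with other dynamic programs, we first specify the model.

**Definition 5.** A *table scheme* for $D$ is a rooted binary tree whose leaves are the items of $D$. Each node carries a real vector, its *table*, subject to the following conditions.

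- The table of a leaf $i$ depends only on $P(i)$.
- The table of an inner node is a bilinear function of its children's tables.
- For all probabilities in $(0,1)$, a fixed linear function of the root table equals $P^{ext}_{com}(\emptyset)$.

The tree and the functions may depend arbitrarily on $D$, but not on $P$. The *size* of a scheme is its largest table length. We write $\tau(D)$ for the least possible size.

The algorithm of Popescu and Wallner takes this form once each probability is multiplied in at a single node, which replaces the division in their join step. The model also allows subtraction, changes of basis, and trees unrelated to small tree-width.

Our first task is to find a suitable decomposition. The obstacle is that $\alpha$ is not additive over separated sets.

**Proposition 8.** *Let $w=\mathrm{dw}(D)$. In time $n^{O(w)}$ one can find a tree-decomposition of $G$ with $\alpha\le4w+1$ on every bag.*

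*Proof.* Let $V_1,V_2,B$ be disjoint vertex sets such that $B$ separates $V_1$ from $V_2$. We claim that every vertex set $W$ satisfies

$$\alpha(W\cap V_1)+\alpha(W\cap V_2)\le\alpha(W)+\alpha(B).\tag{3}$$

Vertices of $\hat A$ contribute additively, so consider antichains $Z_i\subseteq W\cap V_i\cap A$. Call a member of $Z_1$ *upper* if it dominates a member of $Z_2$. Call a member of $Z_2$ *upper* if it strictly dominates a member of $Z_1$.

The non-upper arguments form an antichain in $W$. The upper arguments also form an antichain, since a comparison between two of them would give a strict comparison within $Z_1$ or $Z_2$ by transitivity.

For each upper $z$, Proposition 2(2) gives a path in $G$ to the other side. It meets $B$ in a vertex $c_z$ or $\hat c_z$, where $z$ dominates $c_z$. By Proposition 2(1), the arguments $c_z$ are distinct and pairwise incomparable. Hence there are at most $\alpha(B)$ upper arguments, which proves (3).

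Now let $\alpha(W)\le3w+1$. We claim that some bag $B$ of an optimal decomposition satisfies $\alpha(W\cap K)\le2w$ for all components $K$ of $G-B$. Otherwise, let each tree node point towards a component violating this bound. Two adjacent nodes then point at each other. Their components are disjoint and separated by the intersection of their bags. So (3) gives $4w+2\le4w+1$, a contradiction.

Enlarging $B$ preserves this property. By Proposition 2(3), we can thus find a suitable set $B'$ by trying all unions of at most $w$ sets of the form $\mathrm{Dom}(b)$ or $\{\hat b\}$. There are $n^{O(w)}$ candidates, and each has $\alpha(B')\le w$.

We recurse on connected sets $K$ whose neighbourhood $N(K)$ satisfies $\alpha(N(K))\le3w$, starting with the components of $G$. Choose $v\in K$, find $B'$ for $W=N(K)\cup\{v\}$, and create the bag $W\cup(B'\cap K)$. This bag has $\alpha\le4w+1$.

Each component $K'$ of the rest of $K$ lies in a component $K''$ of $G-B'$. Since $N(K')\subseteq B'\cup(W\cap K'')$, we have $\alpha(N(K'))\le3w$ and can recurse on $K'$. Each call removes a vertex, so there are at most $2n$ calls. As $w$ is unknown, we try $w=1,2,\dots$ in turn. ∎

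**Theorem 9.** *For every PAF on $D$ and every $S$, one can compute $P^{ext}_{com}(S)$ in time $n^{O(\mathrm{dw}(D))}$ times a polynomial in the input length. Moreover, $\tau(D)\le r(D)$.*

*Proof.* Give each $b$ a Boolean variable $x_b$ and each $\hat b$ a Boolean variable $y_b$. Put

$$g_b(0,0)=o_b,\quad g_b(0,1)=0,\quad g_b(1,0)=u_b,\quad g_b(1,1)=-u_b.$$

With the convention $0^0=1$, the sum in (1) equals

$$\sum_{x,y}\ \prod_{b\in A}g_b(x_b,y_b)\prod_{(a,b)\in R}q_{ab}^{\,x_ay_b}.\tag{4}$$

Indeed, summing over $y$ gives the term of $U=\{b:x_b=1\}$. There is one factor for each item, and it lies on an edge of $G$.

Fix a rooted tree-decomposition of $G$. A *row* of a bag $B$ is an assignment to its variables whose true arguments form a trace on $B\cap A$. There are $\mathrm{rows}(B)$ of them.

Restrict (4) to assignments that induce a row in every bag. This restriction concerns only $x$ and retains every sustained set. For all other $x$, the sum over $y$ is zero. The value of (4) is therefore unchanged.

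Assign each factor to one bag containing its variables, and compute tables bottom-up. The entry for a row is the product of the factors assigned to its bag and one number per child. That number is the sum of the child's entries over rows agreeing on the shared vertices. The root entries then sum to (4).

A set $T\subseteq Z$ is a trace on $Z$ iff it lies in the core of $D-(Z\setminus T)$. Adding the elements of $Z$ one at a time, we can list all traces in polynomial time per trace. Table entries have polynomial bit length. Propositions 3 and 8 now give the running time.

For $S=\emptyset$, each factor depends only on the probability of its own item. Use its values on the rows of its bag as a leaf table. The remaining operations are linear maps and pointwise products. Absorbing the linear maps into the products gives a table scheme, and on an optimal decomposition its size is at most $r(D)$. ∎

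## 6 Lower Bounds for Dynamic Programming

We now show that no table scheme improves on these tables by more than a fixed polynomial, on any attack graph.

**Theorem 10.** *Every non-empty attack graph $D$ without unattacked arguments satisfies*

$$\tau(D)\le r(D)\le8\,\tau(D)^{10},$$

*and consequently*

$$2^{(\mathrm{dw}(D)-9)/30}\le\tau(D)\le(n+1)^{\mathrm{dw}(D)}.$$

*If every argument has at least two attackers, then $\tau(D)\ge2^{(\mathrm{tw}(D)-8)/30}$.*

*Proof.* By Theorem 9, inequality (2) and the remarks following it, it suffices to prove $r(D)\le8\tau^{10}$ for a scheme of size $\tau$.

**A matrix of small rank.** Call a set of items *valid* if it is a subframework in which every argument is attacked. Expanding (1) for $S=\emptyset$ gives

$$P^{ext}_{com}(\emptyset)=\sum_{F\text{ valid}}\ \prod_{i\in F}(-P(i))\prod_{b\in A\setminus F}(1-P(b)).\tag{5}$$

Fix a node of the scheme. Let $X$ be the set of items below it and $Y$ the set of remaining items. The answer is linear in this node's table, with coefficients depending only on $P|_Y$. It is thus a sum of at most $\tau$ products of a function of $P|_X$ and a function of $P|_Y$.

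For $F_1\subseteq X$ and $F_2\subseteq Y$, let $M(F_1,F_2)$ be 1 if $F_1\cup F_2$ is valid, and 0 otherwise. By (5), $M$ is the coefficient matrix of the answer in a product basis. This basis uses $\{1-p,-p\}$ for each argument and $\{1,-p\}$ for each attack. Hence $\operatorname{rank}M\le\tau$.

Let $\partial$ be the set of arguments that lie on a different side of $(X,Y)$ from one of their incident attacks. Let $\Sigma\subseteq\partial$ contain the arguments that have an incoming attack in $X$ and an incoming attack in $Y$.

**Claim 1: $2^{|\Sigma|}\le\tau$.** Include all arguments, and all attacks onto arguments outside $\Sigma$. For each $b\in\Sigma$, let one incoming attack from each side vary and omit the other incoming attacks. The resulting submatrix of $M$ is the $|\Sigma|$-th tensor power of the invertible matrix $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$.

**Claim 2: $|\mathrm{tr}(\partial\setminus\Sigma)|\le\tau^3$.** Each $z\in\partial\setminus\Sigma$ is of one of two types.

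- All attacks onto $z$ lie on the side opposite to $z$.
- All attacks onto $z$ lie on its own side, and we can fix an attack $(z,z^*)$ on the opposite side. Here $z^*\ne z$.

Every subgraph of the graph with edges $\{z,z^*\}$ has at most as many edges as vertices, so this graph is 3-colourable. It suffices to prove $|\mathrm{tr}(Z)|\le\tau$ for each colour class $Z\subseteq\partial\setminus\Sigma$.

For $T\in\mathrm{tr}(Z)$, choose a sustained set with trace $T$. Add $z^*$ for all $z\in T$ of the second type. The set remains sustained and keeps its trace. Let $F_T$ be the subframework it induces. Then $F_T$ is valid. For each $z\in T$, it contains an attack incident with $z$ on the side opposite to $z$.

Suppose that $(F_T\cap X)\cup(F_{T'}\cap Y)$ is valid. If $z\in T'\cap X$, this union contains an attack incident with $z$. It must then contain $z$, and so $z\in T$. Arguing symmetrically for $Y$, we get

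$$T'\cap X\subseteq T\cap X\qquad\text{and}\qquad T\cap Y\subseteq T'\cap Y.$$

These inclusions define a partial order on traces. In a linear extension of this order, the matrix $\big(M(F_T\cap X,F_{T'}\cap Y)\big)_{T,T'}$ is triangular with unit diagonal. Its rank is $|\mathrm{tr}(Z)|$, which proves the claim.

**A decomposition with few rows.** We use the tree of the scheme. Put $b$ in the bags of the smallest subtree connecting the leaf $b$ and the leaves of its incident attacks. Put $\hat b$ in the bags of the smallest subtree connecting the attacks onto $b$. The leaf $(a,b)$ contains $a$, $b$ and $\hat b$. Since every argument is attacked, this is a tree-decomposition of $G$.

Leaf bags have at most three vertices, and hence at most eight rows. If a vertex lies in an inner bag, its subtree includes an edge to a child. The vertex then belongs to $\partial\cup\hat\Sigma$ for that child, where $\hat\Sigma=\{\hat b:b\in\Sigma\}$. By the claims,

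$$\mathrm{rows}(\partial\cup\hat\Sigma)\le|\mathrm{tr}(\partial\setminus\Sigma)|\cdot2^{|\Sigma|}\cdot2^{|\Sigma|}\le\tau^5.$$

There are two children, so an inner bag has at most $\tau^{10}$ rows. ∎

A table scheme uses the same tree for all subframeworks. This restriction can have an exponential cost.

**Theorem 11.** *For every $k\ge2$ there is an attack graph with $n=2k^2$ arguments, no unattacked arguments, tree-width at least $k$ and influence at most $3k+1$, such that*

- *every table scheme has size $2^{\Omega(k)}$, and*
- *$P^{ext}_{com}(S)$ can be computed in polynomial time for all $P$ and $S$.*

*Proof.* Take self-attacking arguments $z_1,\dots,z_k$. For $1\le i,j\le k$, add an argument $x_{ij}$ attacked only by $z_j$. For $1\le i\le k$ and $1\le j<k$, add $y_{ij}$, attacked by $x_{ij}$ and $x_{i,j+1}$.

Contracting each row $x_{i1},y_{i1},\dots,x_{ik}$ gives $K_{k,k}$, so the tree-width is at least $k$. The only dominance between distinct arguments is that of $z_j$ over the $x_{ij}$. This gives the bound on the influence. It also gives $\alpha(B)\ge|B|/2$ for all $B$, and hence $\mathrm{dw}\ge(k+1)/2$. The first assertion follows from Theorem 10.

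To evaluate (1), call column $j$ *empty* if $z_j\notin U$. In a non-zero term, no $x_{ij}$ of an empty column lies in $U$. Such a column contributes $e_j=o_{z_j}\prod_io_{x_{ij}}$. Regard $0$ and $k+1$ as empty columns of weight 1.

For $j<j'$, let $W(j,j')$ be the total weight of all arguments strictly between columns $j$ and $j'$, given that these are consecutive empty columns. All intermediate $z$-arguments then lie in $U$, so the sum factors over the $k$ rows. Each row gives a sum along a path, which we compute by multiplying $2\times2$ matrices. Thus all values $W(j,j')$ are computable in polynomial time.

Put $V_0=1$ and $V_{j'}=e_{j'}\sum_{j<j'}V_jW(j,j')$. Then $V_{k+1}$ is the sum in (1). ∎

For $\varepsilon<\frac12$, pad these graphs with isolated self-attacking arguments to size $n=\lfloor k^{1/\varepsilon}\rfloor$. The resulting family is tractable, with tree-width at least $n^\varepsilon$ and influence $O(n^\varepsilon)$. So Theorem 4 cannot hold with $\delta>\varepsilon$ in this range, unless $\#\mathrm P\subseteq\mathrm{FP}/\mathrm{poly}$.

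## 7 Discussion

We determined, up to a polynomial and for every attack graph, how far the tables of Popescu and Wallner can be compressed within bilinear dynamic programming. When the influence is small, polynomial tree-width of the core is an obstacle for all algorithms. None of our bounds uses the Exponential Time Hypothesis, whose refutation was recently announced (see Gaspers 2026).

Lower bounds for arbitrary graph families were studied before in other settings. Chandrasekaran, Srebro, and Harsha (2008) treat graphical models with freely chosen potentials. Amarilli and Monet (2022) treat weighted matchings, and Proposition 7 follows their idea of compensating for long paths by weights. In a PAF, the attack graph imposes constraints that no choice of probabilities removes, and Example 1 shows that the corresponding tree-width criterion fails.

Theorem 10 uses the rank method of Nisan (1991). Its closest predecessors are the width lower bounds of Amarilli et al. (2020) for monotone formulas of bounded arity and degree. Dominance is a variant of the notion for flow graphs (Lengauer and Tarjan 1979). Measuring bags by antichains is analogous to the tree-independence number (Dallard, Milanič, and Štorgel 2024). Proposition 8 adapts the balanced-separator approach to hypertree width (Adler, Gottlob, and Grohe 2007).

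In Proposition 6, the sampling of paths follows Korhonen and Lokshtanov (2024), and the repeated contraction follows Bonnet et al. (2023). The undirected graphs in Theorem 11 are a variant of those of Pohoata (2014).

We have not classified the families of large influence with respect to arbitrary algorithms. By Theorem 11, dominance width does not describe their tractable cases. A first question for future work is whether Theorem 4 holds without a bound on the influence when every argument has two attackers.
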